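# HOW MUCH CAN THE REGULARIZER SPEED UP GAP FUNCTION DESCENT FOR VARIATIONAL INEQUALITIES?

Claude

*Autonomous unpublished manuscript*

Descent methods for strongly monotone variational inequalities leave the regularizing term of the gap function to the user. This article asks whether that freedom can improve the classical convergence factor $\rho=\sqrt{1-\kappa^{-2}}$, where $\kappa$ is the condition number. Suppose that the regularizer satisfies the usual smoothness, strong convexity and compatibility conditions, and that the feasible set has an exposed face, possibly the whole set, of large finite dimension. We prove that on some affine problem no step lengths in $[0,1]$ bring the relative error below $(1-\varepsilon)\rho^N$ in $N$ iterations. The dimension required is cubic in $N$ and depends only logarithmically on the modulus of the regularizer. In particular, the Euclidean regularizer is worst-case optimal on the positive cone of $\ell^2$. For unconstrained affine problems in the plane, by contrast, one anisotropic regularizer lowers the iteration count from order $\kappa^2$ to order $\kappa^{5/3}$, up to logarithms.

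**Keywords:** Variational inequality, Gap function, Descent method, Lower complexity bound, Nonlinear preconditioning

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $\mathbb S\subseteq H$ and a mapping $F:H\to H$. The associated variational inequality asks for a point $x^*\in\mathbb S$ with

$$(VIP)\quad \langle F(x^*),x-x^*\rangle\ge 0,\ \forall x\in\mathbb S. \tag{1}$$

We take $F$ to be strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L>\mu$, and we put

$$\kappa=L/\mu,\qquad \rho=\sqrt{1-\kappa^{-2}}.$$

Fukushima [2] solved (1) by descent on the gap function

$$g(x)=\max_{y\in\mathbb S}\{\langle F(x),x-y\rangle-\Omega(x,y)\}, \tag{2}$$

with a quadratic regularizer $\Omega$. Each iteration moves from $x$ towards the maximizer $W(x)$. General regularizers were introduced by Wu, Florian and Marcotte [3] and by Zhu and Marcotte [4]. Konnov, Kum and Lee [5] carried Fukushima's method to Hilbert spaces, and Sadhu and Nahak [1] treated a general $\Omega$ there. A recent variable-metric version appears in [6]. In [1] the free choice of $\Omega$ is presented as a main advantage of the method, but its effect on the speed of convergence is not examined.

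The Euclidean regularizer, suitably scaled, gives the classical factor $\rho$ per iteration [7]. It thus needs of the order of $\kappa^2\ln(1/\eta)$ iterations for relative accuracy $\eta$. Extrapolation methods need only the order $\kappa\ln(1/\eta)$ [8], which is optimal for first-order methods [9]. General oracle bounds therefore cannot decide whether a better $\Omega$ closes this gap. The lower bounds of order $\kappa^2$ known to us concern updates that are linear in $F(x^k)$, such as the gradient method [10] and simultaneous descent-ascent with two constant steps [11]. Bounds of this kind can depend strongly on the form of the update, as the step schedules of [12] show for min-max problems. A general $\Omega$ acts as a nonlinear preconditioner in the sense of [13], and a line search adds a further nonlinearity.

In this paper we show that, in high dimension, no admissible regularizer and no step rule improves on $\rho$ over a given number of iterations (Theorem 6.1). The regularizer may be designed for the given $\mu$, $L$ and $\mathbb S$, and the steps may be chosen with full knowledge of $F$. The feasible set must have an exposed face whose dimension is finite and satisfies the explicit bound (13). The space $\mathbb R^n$ for large $n$ and the positive cone of $\ell^2$ are examples. We also show that the conclusion fails in low dimension.

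The main tool is a lower bound for all iterations whose increment is a bounded Borel function of the current, slightly perturbed, value of $F$ (Theorem 5.1). Its proof counts volumes, as is done for data-rate theorems in control [14], and reveals a random matrix one vector at a time, as in [15]. What makes it work is that the matrix is revealed backwards along the trajectory.

Section 2 fixes the setting, and Section 3 treats low dimension. Section 4 shows that admissible regularizers are almost translation invariant at suitable small scales. Section 5 studies an auxiliary random iteration. The main theorem is proved in Section 6, and Section 7 concludes.

## 2. Preliminaries

We first describe the problems and the methods to be compared.

**Definition 2.1.** *The class $\mathcal F$ consists of the mappings $F:H\to H$ such that, for all $x,y\in H$,*

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

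For $F\in\mathcal F$, problem (1) has exactly one solution $x^*$.

**Definition 2.2.** *A function $\Omega$ is an admissible regularizer on $\mathbb S$, with modulus $m>0$, if*

- *(A1) $\Omega$ is continuously differentiable near $\mathbb S\times\mathbb S$, and $\nabla_y\Omega$ is Lipschitz continuous on bounded subsets of $\mathbb S\times\mathbb S$;*
- *(A2) $\Omega(x,x)=0$ and $\nabla_y\Omega(x,x)=0$ for $x\in\mathbb S$;*
- *(A3) $\langle\nabla_y\Omega(x,y)-\nabla_y\Omega(x,y'),y-y'\rangle\ge m\|y-y'\|^2$ for $x,y,y'\in\mathbb S$;*
- *(A4) $\langle\nabla_x\Omega(x,y)+\nabla_y\Omega(x,y),y-x\rangle$ is nonnegative on all of $\mathbb S\times\mathbb S$, or nonpositive on all of it.*

These conditions come from [1, Section 3 and Assumption 7.1], with the modulus taken uniform in $x$. The compatibility condition (A4) is stated there with one sign and used with the other, so we allow both.

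The maximizer $W(x)$ in (2) is the unique point of $\mathbb S$ with

$$\langle F(x)+\nabla_y\Omega(x,W(x)),y-W(x)\rangle\ge0,\ \forall y\in\mathbb S. \tag{3}$$

**Algorithm**

Step 0: Take $x^0\in\mathbb S$ and put $k=0$.

Step 1: Find $W(x^k)$ from (3).

Step 2: Pick $t_k\in[0,1]$ and put $x^{k+1}=x^k+t_k(W(x^k)-x^k)$. Replace $k$ by $k+1$ and go to Step 1.

No rule is imposed on $t_k$. Armijo's rule, exact minimization of $g$ on the segment, and nonmonotone searches are all included.

**Definition 2.3.** *The worst-case error after $N$ iterations, with the best possible steps, is*

$$\mathcal E_N(\mathbb S,\Omega)=\sup_{F\in\mathcal F}\ \sup_{x^0\in\mathbb S\setminus\{x^*\}}\ \inf_{t\in[0,1]^N}\frac{\|x^N-x^*\|}{\|x^0-x^*\|}.$$

**Definition 2.4.** *An exposed face of $\mathbb S$ is the set of minimizers over $\mathbb S$ of a functional $\langle c,\cdot\rangle$. We allow $c=0$, which gives $\mathbb S$ itself. The dimension of a face is that of its affine hull.*

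The benchmark is the following classical estimate.

**Proposition 2.1.** *Let $\Omega_0(x,y)=\frac{L^2}{2\mu}\|x-y\|^2$. For every $F\in\mathcal F$ and $x\in\mathbb S$,*

$$\|W(x)-x^*\|\le\rho\|x-x^*\|,\qquad g(W(x))\le\rho^2g(x).$$

*Thus unit steps are descent steps, and $\mathcal E_N(\mathbb S,\Omega_0)\le\rho^N$.*

*Proof.* Put $\tau=\mu/L^2$. The mapping $I-\tau F$ is $\rho$-Lipschitz, $W$ is its composition with the projection onto $\mathbb S$, and $W(x^*)=x^*$. This gives the first inequality.

Let $w=W(x)$ and $d=w-x$. Taking $y=x$ in (3) gives $\tau g(x)\ge\frac12\|d\|^2$. For any $y\in\mathbb S$, (3) also gives

$$\tau\langle F(w),w-y\rangle\le\langle\tau F(w)-\tau F(x)-d,w-y\rangle\le\rho\|d\|\,\|w-y\|.$$

Hence $\tau g(w)\le\frac12\rho^2\|d\|^2$. $\square$

## 3. Acceleration in low dimension

In this section $\mathbb S=H=\mathbb R^n$, $F(x)=A(x-x^*)$, and $\Omega(x,y)=\frac12\langle B(x-y),x-y\rangle$ with $B$ symmetric and positive definite. We write $A_s$ for the symmetric part of $A$.

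Let $n=2$ and let $J$ be the rotation by a right angle. If $B$ is a multiple of $I$, the matrix $A=\mu I+L\rho J$ forces $\|x^{k+1}-x^*\|\ge\rho\|x^k-x^*\|$ for every step length. An anisotropic $B$, chosen without any knowledge of $A$, has a better worst case.

**Theorem 3.1.** *Let $n=2$ and $B=\mu\,\mathrm{diag}(1,\kappa^{-2/3})$, and let $t_k$ minimize $g$ on the segment from $x^k$ to $W(x^k)$. For every affine $F\in\mathcal F$ and every $x^0$,*

$$\|x^k-x^*\|\le\sqrt2\,\kappa^{4/3}\exp\Big(-\frac{k}{400\,\kappa^{5/3}}\Big)\|x^0-x^*\|.$$

*Proof.* Put $r^k=B^{-1/2}F(x^k)$ and $C=B^{-1/2}AB^{-1/2}$. Then $g(x^k)=\frac12\|r^k\|^2$ and $r^{k+1}=r^k-t_kCr^k$. We need only consider indices with $r^k\ne0$. Since $C_s\ge I$, the unconstrained minimizer $t_k=\langle Cr^k,r^k\rangle/\|Cr^k\|^2$ lies in $(0,1]$. Therefore $r^{k+1}\perp Cr^k$ and

$$g(x^{k+1})=(1-\gamma_k^2)g(x^k),\qquad \gamma_k=\frac{\langle Cr^k,r^k\rangle}{\|Cr^k\|\,\|r^k\|}. \tag{4}$$

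Write $C=C_s+bJ$, so that $\det C=\det C_s+b^2$, and set

$$Q=\frac{C_s}{\sqrt{\det C_s}},\qquad T=\frac{JC}{\sqrt{\det C}},\qquad \sigma=\sqrt{\frac{\det C_s}{\det C}}=\sin\varphi,\quad 0<\varphi\le\frac\pi2 .$$

Let $\chi\ge1$ and $1/\chi$ be the eigenvalues of $Q$. As $Q^{1/2}JQ^{1/2}=J$, we have

$$Q^{1/2}TQ^{-1/2}=\sigma J-\frac{b}{\sqrt{\det C}}\,I,$$

which is, up to sign, a rotation by $\pm\varphi$.

Choose $u_0$ parallel to $r^0$ with $\langle Qu_0,u_0\rangle=1$, and put $u_k=T^ku_0$. Then $r^k$ is parallel to $u_k$, $\langle Cu_k,u_k\rangle=\sqrt{\det C_s}$, and $\|Cu_k\|=\sqrt{\det C}\,\|u_{k+1}\|$. Let $\alpha_k\in\mathbb R/\pi\mathbb Z$ be the angle from the leading eigenvector of $Q$ to $Q^{1/2}u_k$. With a suitable orientation,

$$\gamma_k=\frac{\sigma}{\|u_k\|\,\|u_{k+1}\|},\qquad \|u_k\|^2=\chi^{-1}\cos^2\alpha_k+\chi\sin^2\alpha_k,\qquad \alpha_{k+1}=\alpha_k+\varphi. \tag{5}$$

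Consider a block of $\nu=\lceil\pi/\varphi\rceil\le2\pi/\varphi$ consecutive indices. Their angles cut $\mathbb R/\pi\mathbb Z$ into arcs of length at most $\varphi$. Put $a=\max\{\varphi,1/\chi\}$. At least $\lfloor a/\varphi\rfloor\ge a/(2\varphi)$ of these angles lie in $[-a,0]$. For each of them, both $\|u_k\|^2$ and $\|u_{k+1}\|^2$ are at most $\chi^{-1}+\chi a^2\le2\chi a^2$. By (5), the mean of $\gamma_k^2$ over the block is at least

$$\frac{\sigma^2}{16\pi\chi^2a^3}\ \ge\ \min\Big\{\frac{\sigma^2\chi}{16\pi},\ \frac1{2\pi^4\chi^2}\Big\}, \tag{6}$$

where we used $\sigma^2/\varphi^3\ge8/\pi^3$.

Let $a_1\le a_2$ be the eigenvalues of $A_s$, which lie in $[\mu,L]$. Then $\sigma^2=a_1a_2/\det A\ge a_1a_2/L^2$. From $a_1B^{-1}\le C_s\le a_2B^{-1}$ we get

$$\kappa^{2/3}a_1/a_2\le\chi^2\le\kappa^{5/3}.$$

Thus $\sigma^2\chi\ge\kappa^{-5/3}$, and (6) is at least $\kappa^{-5/3}/200$. Since $\nu\le2\pi\kappa$, (4) yields

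$$g(x^k)\le g(x^0)\exp\Big(-\frac{k-\nu}{200\kappa^{5/3}}\Big)\le2g(x^0)\exp\Big(-\frac{k}{200\kappa^{5/3}}\Big).$$

The claim follows from $\mu\|x-x^*\|^2\le2g(x)\le\mu\kappa^{8/3}\|x-x^*\|^2$. $\square$

If the steps may use full knowledge of $A$, much more is possible. The next statement is a uniform version of the diagonal scaling argument of Fisher and Fuller [16].

**Proposition 3.1.** *For every $n$ there is a diagonal $B$, depending only on $n,\mu,L$, such that for every affine $F\in\mathcal F$ suitable steps in $[0,1]$ give $x^n=x^*$ from every starting point.*

*Proof.* Let $D=\mathrm{diag}(1,\eta,\dots,\eta^{n-1})$. The leading principal minors $\Delta_i$ of $A$ lie in $[\mu^i,L^i]$, with $\Delta_0=1$. Uniformly in $A$,

$$\det(\lambda I-DA)=\sum_{i=0}^n(-1)^i\eta^{i(i-1)/2}(\Delta_i+O(\eta))\lambda^{n-i}.$$

At $\lambda=\eta^{j-1/2}$, $0\le j\le n$, the exponent of $\eta$ in the $i$th term is $(i-j)^2/2$ plus a number independent of $i$. For small $\eta$ the sign of the polynomial there is thus $(-1)^j$. So $DA$ has $n$ real eigenvalues larger than $\eta^n$. For $B=\eta^nD^{-1}$, the eigenvalues of $B^{-1}A$ exceed $1$. Take their reciprocals as steps and apply the Cayley–Hamilton theorem. $\square$

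Hence a lower bound for $N$ iterations on affine problems, valid for every regularizer, requires a dimension larger than $N$.

## 4. A property of admissible regularizers

A regularizer which oscillates rapidly in $x$ might let the position of an iterate carry information about earlier iterations. The next lemma shows that (A4) excludes this at suitable points and scales. It is the only place where (A4) is used.

**Lemma 4.1.** *Let $\mathbb S\subseteq\mathbb R^n$ have nonempty interior, and let $\Omega$ be admissible on $\mathbb S$ with modulus $m$. There are points $b_j$ in a compact subset of the interior of $\mathbb S$, positive numbers $r_j\to0$, and a continuously differentiable $\psi:\mathbb R^n\to\mathbb R$ such that*

$$\Gamma_j(u,v):=r_j^{-1}\nabla_y\Omega\big(b_j+r_ju,\ b_j+r_j(u+v)\big)\longrightarrow\nabla\psi(v) \tag{7}$$

*uniformly for $(u,v)$ in bounded sets. Moreover $\nabla\psi(0)=0$, and $\nabla\psi$ is strongly monotone with modulus $m$.*

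*Proof.* Fix a closed ball $U$ whose concentric double lies in $\mathbb S$. For $b\in U$ and $r>0$ put

$$\ell_{b,r}(u,v)=r^{-2}\Omega\big(b+ru,\ b+r(u+v)\big).$$

We use this function only where both arguments of $\Omega$ lie in the doubled ball. That region contains any given bounded set of pairs $(u,v)$ once $r$ is small. By (A1) and (A2) there is a constant $M$, independent of $b$ and $r$, such that $\nabla_v\ell_{b,r}$ is $M$-Lipschitz and

$$\|\nabla_v\ell_{b,r}(u,v)\|\le M\|v\|,\qquad |\ell_{b,r}(u,v)|\le M\|v\|^2. \tag{8}$$

By (A4), the functions $s\mapsto\ell_{b,r}(u+sv,v)$ are all nondecreasing or all nonincreasing.

Fix $s\in\mathbb R$ and $v\in\mathbb R^n$, and let $f_r(b)=r^{-2}\Omega(b,b+rv)$. The difference

$$\ell_{b,r}(sv,v)-\ell_{b,r}(0,v)=f_r(b+rsv)-f_r(b) \tag{9}$$

does not change sign as $b$ ranges over $U$. The integral of its absolute value over $U$ is therefore

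$$\Big|\int_{U+rsv}f_r-\int_Uf_r\Big|\le M\|v\|^2\,\mathrm{vol}\big((U+rsv)\,\triangle\,U\big),$$

which tends to $0$ with $r$. Enumerate the rational pairs $(s,v)$. We can choose $r_j\le1/j$ and $b_j\in U$ so that (9) is at most $1/j$ in absolute value for the first $j$ pairs.

By the Arzelà–Ascoli theorem, along a subsequence, $\ell_{b_j,r_j}$ and $\nabla_v\ell_{b_j,r_j}=\Gamma_j$ converge locally uniformly to a function $\ell$ and to $\nabla_v\ell$. The limit satisfies (8), and $s\mapsto\ell(u+sv,v)$ is monotone. Put $\psi(v)=\ell(0,v)$. By continuity, $\ell(sv,v)=\psi(v)$ for all $s$ and $v$.

Now fix $u$ and $v$, and put $v_s=v+u/s$ for $s\neq0$. Then $u+sv=sv_s$, and (8) gives

$$\ell(u+sv,v)=\ell(sv_s,v_s)+O(1/|s|)=\psi(v_s)+O(1/|s|).$$

So the monotone function $s\mapsto\ell(u+sv,v)$ tends to $\psi(v)$ at both $+\infty$ and $-\infty$. It is therefore constant, and $\ell(u,v)=\psi(v)$. This proves (7). The remaining assertions follow from (A2) and (A3) in the limit. $\square$

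## 5. An auxiliary random iteration

Let $\mathbb B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^n$, and let $\omega_i$ be the volume of the unit ball of $\mathbb R^i$, with $\omega_0=1$.

Let $E_0\subseteq\mathbb R^n$ be spanned by the first $2\lfloor n/2\rfloor$ coordinate vectors. A complex structure on $E_0$ is an orthogonal operator $J$ with $J^2=-I$. We take $J$ uniformly at random, that is, with a law invariant under orthogonal conjugation, and extend it by zero on $E_0^\perp$. Define

$$A=\kappa^{-1}I+\rho J\ \text{ on }E_0,\qquad A=I\ \text{ on }E_0^\perp. \tag{10}$$

Then $A$ is orthogonal, $\langle Av,v\rangle\ge\kappa^{-1}\|v\|^2$, and $A^{-1}=\kappa^{-1}I-\rho J$ on $E_0$.

We use the following property of $J$. For a fixed unit vector $a\in E_0$, the vector $Ja$ is uniform on the unit sphere of $E_0\cap a^\perp$. Given $Ja$, the restriction of $J$ to $E_0\cap\{a,Ja\}^\perp$ is again a uniform complex structure. Indeed, the orthogonal maps fixing $a$ act transitively on the complex structures, and they preserve both the uniform law and the two-stage law just described.

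We begin with a standard estimate for spherical caps.

**Lemma 5.1.** *A uniform point on a sphere of dimension $i\ge1$ and radius $r$ lies in a given ball of radius $\delta$ with probability at most $(\delta/r)^i$.*

*Proof.* We may assume that $r=1$, $\delta<1$, the sphere is centred at $0$, and the centre $h\ne0$ of the ball lies in its span. If $\|\zeta\|=1$ and $\|\zeta-h\|\le\delta$, then

$$\langle\zeta,h\rangle\ge\tfrac12(1-\delta^2+\|h\|^2)\ge\|h\|\sqrt{1-\delta^2}.$$

So $\zeta$ lies in a cap of angular radius $\arcsin\delta$. This cap has measure $I(\delta)/(2I(1))$, where $I(\delta)=\int_0^\delta s^{i-1}(1-s^2)^{-1/2}ds$. The substitution $s=\delta s'$ gives $I(\delta)\le\delta^iI(1)$. $\square$

**Lemma 5.2.** *Let $n\ge2N+2$ and $0<\delta\le R$, and let $h_j:(\mathbb R^n)^j\to\mathbb R^n$, $1\le j\le N$, be Borel maps. Put*

$$X_j=\big\{(v_1,\dots,v_j)\in(\mathbb B_R)^j:\ \|A^{-1}v_i-h_i(v_1,\dots,v_i)\|\le\delta\ \text{ for all } i\le j\big\}.$$

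*Then*

$$\mathbb E\,\mathrm{vol}(X_N)\le\Big[(nR/\delta)^{2N+1}\rho^{-n}\,\omega_n\delta^n\Big]^N. \tag{11}$$

*Proof.* Fix $j\le N$ and $v_1,\dots,v_{j-1}$, and condition on $Jv_1,\dots,Jv_{j-1}$. This determines whether the first $j-1$ constraints hold. It also determines the subspace

$$Y=E_0^\perp+\mathrm{span}\{v_i,Jv_i:\ i<j\}$$

and the restriction of $A$ to it. The subspace $Y$ is $J$-invariant and has dimension $w\le2N-1$. Apply the two-stage description of $J$ successively to the component of each $v_i$ orthogonal to the subspace already revealed. It shows that the restriction of $J$ to $Y^\perp$ is conditionally uniform.

Let $v=v'+v''$ with $v'\in Y$ and $0\ne v''\in Y^\perp$. Then

$$A^{-1}v=A^{-1}v'+\kappa^{-1}v''-\rho Jv''.$$

Only the last term is still random. It is uniform on a sphere of radius $\rho\|v''\|$ and dimension $n-w-2\ge1$. By Lemma 5.1, whatever the value of $h_j(v_1,\dots,v_{j-1},v)$, the $j$th constraint holds for $v_j=v$ with conditional probability at most $(\delta/(\rho\|v''\|))^{n-w-2}$.

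Integrate this bound over $\|v'\|\le R$ and $\|v''\|\le R$, using polar coordinates in $Y^\perp$. The result is

$$\omega_wR^w\,(n-w)\omega_{n-w}\frac{R^2}2\Big(\frac\delta\rho\Big)^{n-w-2}\le n\,\frac{\omega_w\omega_{n-w}}{\omega_n}\Big(\frac R\delta\Big)^{w+2}\rho^{-n}\omega_n\delta^n.$$

For $w\ge1$, the unit ball of $\mathbb R^n$ contains the product of balls of radii $\sqrt{w/n}$ in $Y$ and $\sqrt{1-w/n}$ in $Y^\perp$. Hence $\omega_w\omega_{n-w}/\omega_n\le(en/w)^{w/2}\le n^w$. The bound $n^w$ also holds for $w=0$.

Thus the integral is at most the bracket in (11). By Fubini's theorem, $\mathbb E\,\mathrm{vol}(X_j)$ is at most that bracket times $\mathbb E\,\mathrm{vol}(X_{j-1})$, where $\mathrm{vol}(X_0)=1$. Induction gives (11). $\square$

**Theorem 5.1.** *Let $n\ge2N+2$ and $0<\delta\le R$. For $0\le k<N$ let $\mathcal D_k$ be a fixed set of at most $K$ Borel maps from $\mathbb R^n$ to $\mathbb B_R$. Let $A$ be as in (10), let $u^0$ be uniform in $\mathbb B_1$, and let $\xi^0,\dots,\xi^{N-1}$ be uniform in $\mathbb B_\delta$, all independent. For every $\theta>0$, the probability that*

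$$u^{k+1}=u^k+D_k(Au^k+\xi^k) \tag{12}$$

*gives $\|u^N\|\le\theta\rho^N$ for at least one choice of the maps $D_k\in\mathcal D_k$ is at most*

$$\theta^nK^N(n^2R/\delta)^{3N^2}.$$

*Proof.* There are at most $K^N$ choices, so it suffices to treat one of them and omit the factor $K^N$. Put $q^k=Au^k+\xi^k$ and $y=Au^N$.

For fixed $A$, both maps in

$$(u^k,\xi^k)\mapsto(u^k,q^k)\mapsto(u^{k+1},q^k)$$

add to one variable a Borel function of the other. They are therefore bijections that preserve Lebesgue measure. Since $A$ is orthogonal, the same is true of

$$(u^0,\xi^0,\dots,\xi^{N-1})\mapsto(y,v_1,\dots,v_N),\qquad v_j=q^{N-j}-y.$$

Note that the $v_j$ are numbered backwards in time. From $u^{N-j}=u^N-\sum_{i=1}^jD_{N-i}(q^{N-i})$ we obtain

$$A^{-1}\xi^{N-j}=A^{-1}v_j+\sum_{i=1}^jD_{N-i}(y+v_i).$$

For fixed $y$, the sum depends only on $v_1,\dots,v_j$, and not on $A$. Hence the conditions $\|\xi^{N-j}\|\le\delta$ have the form required in Lemma 5.2. They also imply $\|v_j\|\le NR+\delta\le nR$.

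The density of $(u^0,\xi^0,\dots,\xi^{N-1})$ equals $\omega_n^{-1}(\omega_n\delta^n)^{-N}$ on its support. We drop the condition $\|u^0\|\le1$, apply Lemma 5.2 with radius $nR$, and integrate over $\|y\|\le\theta\rho^N$. This gives

$$\mathbb P\big(\|u^N\|\le\theta\rho^N\big)\le\frac{\omega_n(\theta\rho^N)^n}{\omega_n(\omega_n\delta^n)^N}\Big[(n^2R/\delta)^{2N+1}\rho^{-n}\omega_n\delta^n\Big]^N\le\theta^n(n^2R/\delta)^{3N^2}.\qquad\square$$

**Remarks:** With $u^k=x^k-x^*$, the iteration (12) is an arbitrary bounded update based on the current value of $F(x)=A(x-x^*)$, evaluated with a small random error. No continuity is needed, so sign, normalized and clipped updates are covered.

Taking $K=2^b$ allows the method $b$ bits of arbitrary further information per iteration. Put $\theta=(1-\varepsilon)2^{-bN/n}$, fix $N$ and $\varepsilon$, and let $R/\delta$ grow at most polynomially in $n$. Then, with probability tending to one as $n\to\infty$,

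$$\|u^N\|>(1-\varepsilon)\big(\rho\,2^{-b/n}\big)^N.$$

In this regime, and for large $\kappa$, a factor $1-c/\kappa$ with fixed $c>0$ requires at least of the order of $n/\kappa$ bits per iteration. Extrapolation methods escape the bound because they store a whole vector.

## 6. The descent method and its optimal rate

We can now prove the main result. It concerns exact evaluations of $F$ and arbitrary steps in $[0,1]$.

**Theorem 6.1 (Lower bound).** *Let $\Omega$ be admissible on $\mathbb S$ with modulus $m$, and put $\beta=1+L/m$. Let $N\ge1$ and $0<\varepsilon<1$. Suppose that $\mathbb S$ has an exposed face of finite dimension $n$, where*

$$\varepsilon n>14N^2\ln\frac{9n\beta^{2N}}{\varepsilon\rho^N}. \tag{13}$$

*Then there are an affine $F\in\mathcal F$ and a point $x^0\in\mathbb S\setminus\{x^*\}$ such that, for every choice of $t_0,\dots,t_{N-1}\in[0,1]$,*

$$\|x^k-x^*\|>(1-\varepsilon)\rho^k\|x^0-x^*\|,\qquad k=1,\dots,N. \tag{14}$$

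For fixed $\varepsilon$, condition (13) holds once $n$ exceeds a constant multiple of $N^3\ln(2\beta/\rho)$.

*Proof.* Dividing $F$ and $\Omega$ by $L$ does not change $W$, so we assume $L=1$. Let $\mathbb S_0$ be the face, exposed by $c$, and identify its affine hull isometrically with $\mathbb R^n$. The restriction of $\Omega$ is admissible on $\mathbb S_0\subseteq\mathbb R^n$ with modulus $m$. Let $b_j$, $r_j$, $\Gamma_j$ and $\psi$ be given by Lemma 4.1 for this restriction, and put

$$G(p)=(\nabla\psi)^{-1}(-p).$$

Then $G(0)=0$, and $G$ is Lipschitz on $\mathbb R^n$ with constant $1/m=\beta-1$. The proof has three steps.

(i) *There are a matrix $A$ of the form (10) and a vector $u^0$ with $0<\|u^0\|\le1$ such that, for all $t\in[0,1]^N$, the iteration*

$$u^{k+1}=u^k+t_kG(Au^k) \tag{15}$$

*satisfies $\|u^k\|\ge(1-\frac34\varepsilon)\rho^k$ for $1\le k\le N$.*

Put

$$K=\Big\lceil\frac{8\beta^{2N}}{\varepsilon\rho^N}\Big\rceil,\qquad\delta=\frac{\beta^N}K,\qquad R=\beta^{N+1}.$$

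Let $\Pi$ be the projection onto $\mathbb B_{\beta^N}$. Let every $\mathcal D_k$ consist of the maps $q\mapsto(i/K)\,G(\Pi q)$, $1\le i\le K$, which take values in $\mathbb B_R$. Denote the iterates of (12) by $\hat u^k$.

Condition (13) implies $n\ge2N+2$ and $\varepsilon n>14N^2\ln(nK)$. Also $R/\delta=\beta K\le K^2$. Apply Theorem 5.1 with $\theta=1-\varepsilon/2$ to each horizon $k\le N$. The probability that $\|\hat u^k\|\le(1-\varepsilon/2)\rho^k$ for some $k\in\{1,\dots,N\}$ and some choice of maps is at most

$$Ne^{-\varepsilon n/2}K^N(nK)^{6N^2}\le e^{-\varepsilon n/2}(nK)^{7N^2}<1.$$

Fix $A$, $u^0$ and $\xi^0,\dots,\xi^{N-1}$ outside this event.

Given $t\in[0,1]^N$, choose at step $k$ the map with $|i/K-t_k|\le1/K$. The iterates of (15) satisfy $\|u^k\|\le\beta^k$, so $\Pi Au^k=Au^k$. Therefore

$$\|\hat u^{k+1}-u^{k+1}\|\le\beta\|\hat u^k-u^k\|+(\beta-1)\delta+(\beta-1)\beta^N/K=\beta\|\hat u^k-u^k\|+2(\beta-1)\delta.$$

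As $\hat u^0=u^0$, induction gives

$$\|\hat u^k-u^k\|\le2\delta(\beta^k-1)\le\varepsilon\rho^N/4.$$

This proves the stated bound, which in turn forces $u^0\ne0$.

(ii) *The conclusion of the theorem holds for the feasible set $\mathbb S_0$.*

Consider $F_j(x)=A(x-b_j)$, whose solution is $b_j$, and start at $b_j+r_ju^0$. This point is feasible for large $j$. At $x=b_j+r_ju$, write $W(x)-x=r_jd_j(u)$. By (3),

$$\langle Au+\Gamma_j(u,d_j(u)),v-d_j(u)\rangle\ge0$$

whenever $b_j+r_j(u+v)\in\mathbb S_0$. For $u$ in a bounded set and large $j$, we may take $v=G(Au)$, so that $Au=-\nabla\psi(v)$. Then (A3) gives

$$m\|d_j(u)-v\|\le\|\Gamma_j(u,v)-\nabla\psi(v)\|.$$

By (7), $d_j(u)\to G(Au)$ uniformly on bounded sets.

Suppose that (14) failed for infinitely many $j$, with steps $t^{(j)}$. Along a subsequence, it fails at the same index $k$ and $t^{(j)}\to t$. By induction, the rescaled iterates $(x^i-b_j)/r_j$ converge to those of (15) with steps $t$. This gives $\|u^k\|\le(1-\varepsilon)\rho^k\|u^0\|$, contrary to (i). We fix a $j$ for which (14) holds, and put $x^*=b_j$ and $x^0=b_j+r_ju^0$.

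(iii) *The conclusion holds for $\mathbb S$.*

Extend $A$ to $H$ by the identity on the orthogonal complement of the direction space of $\mathbb S_0$. For $\lambda\ge0$ put

$$F_\lambda(x)=A(x-x^*)+\lambda c.$$

Then $F_\lambda\in\mathcal F$, and $x^*$ solves (1) because it minimizes $\langle c,\cdot\rangle$ over $\mathbb S$. Let $W_\lambda$ be the mapping (3) for $F_\lambda$ on $\mathbb S$, and let $\overline W$ be the one used in (ii) on $\mathbb S_0$.

Claim: if $\lambda_i\to\infty$ and $\mathbb S\ni x_i\to x\in\mathbb S_0$, then $W_{\lambda_i}(x_i)\to\overline W(x)$.

Write $w_i=W_{\lambda_i}(x_i)$ and $w=\overline W(x)$. Taking $y=w$ in (3) and using (A3), we get

$$m\|w_i-w\|^2+\lambda_i\langle c,w_i-w\rangle\le\langle A(x_i-x^*)+\nabla_y\Omega(x_i,w),\,w-w_i\rangle. \tag{16}$$

Both terms on the left are nonnegative. Hence $\{w_i\}$ is bounded and $\langle c,w_i-w\rangle\to0$, so every weak cluster point $w'$ lies in $\mathbb S_0$. Along a subsequence converging weakly to $w'$, the right side of (16) tends to

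$$\langle A(x-x^*)+\nabla_y\Omega(x,w),w-w'\rangle,$$

which is nonpositive by the definition of $w$. This proves the claim.

Suppose that (14) failed for a sequence $\lambda_i\to\infty$. We may assume that it fails at the same index and that the step sequences converge. By the claim and induction, the iterates converge to iterates of the problem on $\mathbb S_0$. This contradicts the strict inequalities obtained in (ii). So $F=F_\lambda$ has the required property for large $\lambda$. $\square$

**Corollary 6.1.** *Let $N\ge1$.*

*(i) If $\mathbb S$ has exposed faces of arbitrarily large finite dimension, then*

$$\min_{\Omega\ \text{admissible on }\mathbb S}\mathcal E_N(\mathbb S,\Omega)=\rho^N.$$

*This applies to the positive cone of $\ell^2$ and to the Hilbert cube $\{x\in\ell^2:0\le x_i\le1/i\}$.*

*(ii) If $H$ is infinite dimensional, then*

$$\min_{\Omega\ \text{admissible on }H}\ \sup_{\mathbb S}\ \mathcal E_N(\mathbb S,\Omega)=\rho^N,$$

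*where $\mathbb S$ ranges over the closed convex subsets of $H$ with more than one point.*

*In both cases the minimum is attained by $\Omega_0$.*

*Proof.* Proposition 2.1 gives the upper bounds. For given $\Omega$ and $\varepsilon$, condition (13) holds for all large $n$. Apply Theorem 6.1, taking for $\mathbb S$ a subspace of dimension $n$ in case (ii), and let $\varepsilon\to0$. In the two examples, a vector $c$ with $c_i=0$ for $i\le n$ and $c_i>0$ for $i>n$ exposes a face of dimension $n$. $\square$

**Remarks:** Theorem 6.1 also holds for $\mathbb S=H$ if there is a subspace $E$, of finite dimension $n$ satisfying (13), such that $\nabla_y\Omega(x,y)\in E$ for all $x,y\in E$. Indeed, for the problem constructed on $E$, the vector $F(x)+\nabla_y\Omega(x,W(x))$ then lies in $E\cap E^\perp$. So the iterates on $E$ are also the iterates on $H$. This covers every admissible $\Omega(x,y)=\psi(y-x)$ on $\ell^2$ for which $\psi$ is invariant under sign changes of the coordinates.

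## 7. Conclusion

The choice of the regularizer can improve the worst-case speed of gap function descent on affine problems in low dimension. Over any fixed number of iterations, the advantage disappears as the dimension grows with the modulus held fixed, whatever steps in $[0,1]$ are used. In the two Hilbert space settings of Corollary 6.1, the best worst-case error after $N$ iterations is exactly $(1-\kappa^{-2})^{N/2}$, and Fukushima's regularizer attains it.

Our argument does not settle the case of an arbitrary admissible regularizer designed for one infinite-dimensional set without large finite-dimensional exposed faces, such as $\mathbb S=H$. We also do not claim that the exponent $5/3$ in the plane is the smallest possible.

## REFERENCES

[1] *R. Sadhu, C. Nahak*, A descent method for variational inequalities in Hilbert spaces.

[2] *M. Fukushima*, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program., **53**(1992), 99-110.

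[3] *J.H. Wu, M. Florian, P. Marcotte*, A general descent framework for the monotone variational inequality problem, Math. Program., **61**(1993), 281-300.

[4] *D.L. Zhu, P. Marcotte*, An extended descent framework for variational inequalities, J. Optim. Theory Appl., **80**(1994), 349-366.

[5] *I.V. Konnov, S. Kum, G.M. Lee*, On convergence of descent methods for variational inequalities in a Hilbert space, Math. Methods Oper. Res., **55**(2002), 371-382.

[6] *M. Alshahrani*, A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems, arXiv:2606.22869 (2026).

[7] *J.-L. Lions, G. Stampacchia*, Variational inequalities, Comm. Pure Appl. Math., **20**(1967), 493-519.

[8] *Yu. Nesterov, L. Scrimali*, Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst., **31**(2011), 1383-1396.

[9] *J. Zhang, M. Hong, S. Zhang*, On lower iteration complexity bounds for the convex concave saddle point problems, Math. Program., **194**(2022), 901-935.

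[10] *W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel*, A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games, Proc. AISTATS (2020).

[11] *J. Lee, H. Cho, C. Yun*, Fundamental benefit of alternating updates in minimax optimization, Proc. ICML (2024).

[12] *H. Shugart, J.M. Altschuler*, Negative stepsizes make gradient-descent-ascent converge, preprint (2025).

[13] *C.J. Maddison, D. Paulin, Y.W. Teh, A. Doucet*, Dual space preconditioning for gradient descent, SIAM J. Optim., **31**(2021), 991-1016.

[14] *S. Tatikonda, S. Mitter*, Control under communication constraints, IEEE Trans. Automat. Control, **49**(2004), 1056-1068.

[15] *E. Bolthausen*, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys., **325**(2014), 333-366.

[16] *M.E. Fisher, A.T. Fuller*, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc., **54**(1958), 417-425.
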